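# Efficient Preference Elicitation from Reasonable Users: The Optimal Regret Is About $d/k$

Claude

*Autonomous unpublished manuscript*

## Abstract

In preference elicitation with choice queries, a recommender repeatedly shows $k$ products, each described by $d$ features, and observes which one is picked. The user is *reasonable* if better products are picked more often; the noise is otherwise arbitrary. The regret bound of the Choice Perceptron for such users depends on constants that its query strategy controls only heuristically. We determine what can be guaranteed in polynomial time. We introduce the *Moment Perceptron*, whose average regret falls to $O(d/k)$ under adversarial contexts, on any product space that a mixed-integer linear solver can handle. The noise level affects the time needed to reach this value, but not the value itself. We then prove that, under the Learning with Errors assumption, no polynomial-time algorithm improves on $\min\{1,d/k\}$ by a factor $d^{\theta}$, for any $\theta>0$. This holds on instances where unlimited computation would drive the regret to zero using pairs alone.

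## Introduction

Constructive preference elicitation assembles products, such as trips or computer configurations, to suit a user whose utility is unknown. The feasible products are too many to list, and they may change with the context. The recommender learns by showing a few of them and recording the user's choice.

Dragone, Teso, and Passerini (2018) studied this problem under a very weak assumption: within any set, the choice probabilities are ordered like the utilities. Their Choice Perceptron has a regret bound in terms of three quantities, $\alpha$, $\beta$ and $M$, which depend on the whole run. It gives an $O(1/\sqrt T)$ rate if these stay under control. They left open the design of better query strategies and the right size $k$ of the query set.

The obstacle is computational. A reasonable user answers a pairwise query with an error rate that varies arbitrarily from pair to pair, and finding the optimal linear classifier under such noise is believed to be intractable. A recommender, however, needs only one of its $k$ products to be good. Without learning this helps little, since a set that suits every user may need $2^{\Omega(d)}$ products. We ask how much it helps an efficient learner.

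We make three contributions. First, we give a Perceptron whose state is a table of low-degree moments. This lets us rescale the feedback so that it is exactly orthogonal to the state, with no knowledge of the noise. Second, we give a query strategy under which the average regret is $O(d/k)$ plus a term that vanishes with $T$ (Theorem 2). Third, we prove a cryptographic lower bound that matches $d/k$ up to subpolynomial factors (Theorem 3). For polynomially small $\varepsilon$, sets of size about $d/\varepsilon$ are therefore necessary and sufficient to reach regret $\varepsilon$ efficiently.

## Related work

The closest work is that of Dragone, Teso, and Passerini (2018), whose protocol, user model and regret we adopt. Their analysis builds on Coactive Learning (Shivaswamy and Joachims 2012; Raman et al. 2013). They also proposed comparing distant products of nearly equal estimated utility, which is the starting point of our query strategy. In econometrics, reasonableness is known as the rank-order property (Manski 1975).

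When choice probabilities follow a known link function, vanishing regret is attainable (Saha 2021; Bengs, Saha, and Hüllermeier 2022). Without a link, the problem resembles learning with Massart noise, where efficient algorithms guarantee error close to the largest noise rate (Diakonikolas, Gouleakis, and Tzamos 2019). For bandits whose mean rewards are ordered by a linear score, Diakonikolas et al. (2024) efficiently beat a uniformly random action. We compete with the best product.

Diakonikolas et al. (2022) derived the hardness of Massart halfspaces from Learning with Errors. We borrow their ideas of rejection sampling, mixing several periods, and polynomial features. Their theorem concerns a single binary prediction and does not address sets.

Lists of recommendations were studied by Gollapudi et al. (2021), with noise-free users who may name a product outside the list. Kane et al. (2017) and Cohen-Addad et al. (2025) use differences between neighbors in a sorted order to learn from exact comparisons. We know of no earlier result giving the trade-off between set size and efficiently attainable regret for reasonable users.

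Our standard tools are moment relaxations (Lasserre 2001), projected online gradient steps (Zinkevich 2003), and a determinant-growth argument like the one for barycentric spanners (Awerbuch and Kleinberg 2004).

## The Moment Perceptron algorithm

The utility of product $y\in\mathcal Y$ in context $x$ is $u^*(x,y)=\langle w^*,\varphi(x,y)\rangle$, where $w^*$ and $\varphi(x,y)$ lie in the unit ball of $\mathbb R^d$. At iteration $t$ the algorithm receives $x^t$ and shows a set $Q^t$ of at most $k$ products. The user picks $\bar y^t\sim P_t(\cdot\mid Q^t)$. The context and the rule $P_t$ are fixed at the start of the iteration and may depend arbitrarily on the past.

Within an iteration we identify products with their feature vectors, which form a compact set $Y^t$. The instantaneous and average regrets are
$$r_t=\max_{y\in Y^t}\langle w^*,y\rangle-\max_{y\in Q^t}\langle w^*,y\rangle\in[0,2],\qquad \mathrm{Reg}^T=\frac1T\sum_{t=1}^T r_t .$$

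We access $Y^t$ through a *solver*, which maximizes a linear function over $Y^t$ subject to two further linear inequalities, or reports infeasibility. For hybrid combinatorial spaces this is a mixed-integer linear program. For an explicit catalogue it is a scan. Until the lower bound, fix $k\ge4$ and put $h=2/(k-2)\le1$.

**The state.** Let $w$ be a vector of $d$ variables and $v=(1,w)$. We identify a polynomial $F$ of degree at most four with the symmetric tensor satisfying $F(w)=\langle F,v^{\otimes4}\rangle$. We identify a linear functional $L$ on these polynomials with the tensor $L[v^{\otimes 4}]$, so that $L[F]=\langle L,F\rangle$. Tensors and matrices carry the Frobenius norm. Symmetrization is an orthogonal projection, so
$$\|(v^\top Bv)(v^\top B'v)\|\le\|B\|\,\|B'\|.\tag{1}$$

Let $\mathcal K$ be the closed convex set of functionals satisfying
$$L[1]=1,\qquad L[F^2]\ge0\ \ (\deg F\le2),\qquad L[(1-\|w\|^2)F^2]\ge0\ \ (\deg F\le1).$$
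It contains the evaluation $L^*[F]=F(w^*)$. The last constraint gives $L[\|w\|^4]\le L[\|w\|^2]\le1$. Viewed as a $(d+1)^2\times(d+1)^2$ matrix, each $L\in\mathcal K$ is positive semidefinite with trace $L[(1+\|w\|^2)^2]\le4$. Hence $\|L\|\le4$.

For $L\in\mathcal K$ and $z\in\mathbb R^d$ define
$$\Sigma=L[ww^\top]+h^2I,\qquad S=L[vv^\top]+h^2I,\qquad A(z)=L\big[\langle w,z\rangle(vv^\top+h^2I)\big].$$

We refer to a pair of products $(y,y')$ by its difference $z=y-y'$. The pair is *undecided* if $A(z)$ is indefinite. In that case, mixing the projections onto a positive and a negative direction gives $\Theta\succeq0$ with $\operatorname{tr}\Theta=1$ and $\operatorname{tr}(\Theta A(z))=0$. The polynomial $\omega_z(w)=v^\top\Theta v+h^2$ then satisfies
$$\omega_z(w)\ge h^2\ \text{ for all }w,\qquad L\big[\omega_z(w)\langle w,z\rangle\big]=0.\tag{2}$$

**Algorithm 1 (Moment Perceptron).** Set $\eta=1/\sqrt T$ and $\lambda=\eta/d$, and choose any $L^1\in\mathcal K$. For $t=1,\dots,T$:

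1. Given $x^t$ and $L^t$, a query strategy returns a list $\mathcal R$ of at most $k-2$ products and a family $Z$ of undecided pairs, called *probes*.
2. Draw a probe $z=y-y'$ uniformly from $Z$ and show $Q_z=\mathcal R\cup\{y,y'\}$.
3. With $b=\mathbf 1[\bar y^t=y]-\mathbf 1[\bar y^t=y']$, form the polynomial
$$\Delta^t(w)=b\,\omega_z(w)\langle w,z\rangle+\lambda\,w^\top\Sigma^{-1}w .$$
4. Let $L^{t+1}$ be the projection of $L^t+\eta\Delta^t$ onto $\mathcal K$.

If $Z$ is empty, the algorithm shows $\mathcal R$ and omits the first term of $\Delta^t$. Sets may be padded to size exactly $k$ without affecting the analysis.

The first term of $\Delta^t$ is a Perceptron step multiplied by a positive polynomial. The multiplier preserves its sign at $w^*$ and makes it orthogonal to $L^t$. The second term is a gradient step on $\log\det\Sigma$, which keeps the state from becoming confident without evidence.

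The projection is a strictly feasible convex program with semidefinite constraints over a bounded set. A point of $\mathcal K$ within $T^{-2}$ of it can be found in polynomial time by the ellipsoid method (Grötschel, Lovász, and Schrijver 1988). Our analysis allows for this error.

## Theoretical Analysis

We first bound the regret in terms of one geometric property of the query strategy. The next section constructs a strategy with that property.

**Definition 1** (Dragone, Teso, and Passerini 2018). The user is *reasonable* if, for all $t$, $Q$ and $y,y'\in Q$, we have $P_t(y\mid Q)\ge P_t(y'\mid Q)$ exactly when $\langle w^*,y\rangle\ge\langle w^*,y'\rangle$.

A reasonable user may be arbitrarily close to choosing uniformly, so a finite-time bound needs a measure of signal.

**Definition 2.** For $c\in(0,1]$, iteration $t$ is *$c$-informative* if $P_t(y\mid Q)-P_t(y'\mid Q)\ge c$ whenever $|Q|\le k$, $y,y'\in Q$ and $\langle w^*,y-y'\rangle\ge1/k^2$. We write $M_c$ for the expected number of iterations that are not $c$-informative.

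The algorithm does not use $c$, and our bounds hold for all values of $c$ at once.

**Definition 3.** Given the probes $Z$, let
$$\Gamma=\Big(\Sigma^{-1}+h^{-2}\sum_{z\in Z}zz^\top\Big)^{-1},\qquad\|z\|_\Gamma^2=z^\top\Gamma z.\tag{3}$$
A strategy is *$(\rho,J)$-covering* if it always has $|Z|\le J$, and for every $y\in Y^t$ some $y'\in\mathcal R$ satisfies $\|y-y'\|_\Gamma\le\rho h$.

For a probe $z=y-y'$ at iteration $t$, put $X_z=\langle w^*,z\rangle$ and $m_z=P_t(y\mid Q_z)-P_t(y'\mid Q_z)$. Define
$$U_t=w^{*\top}\Sigma^{-1}w^*,\qquad D_t=\sum_{z\in Z}m_zX_z .$$
Let $\mathbb E_t$ denote expectation conditional on everything before the probe is drawn.

**Lemma 1.** *If the user is reasonable and $|Z|\le J$, then $D_t\ge0$ and*
$$\mathbb E_t[\Delta^t(w^*)]\ge\lambda U_t+h^2D_t/J .$$
*If the iteration is also $c$-informative, then $\big(\sum_{z\in Z}X_z^2\big)^{1/2}\le\sqrt J/k^2+D_t/c$.*

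*Proof.* Reasonableness gives $m_zX_z\ge0$. Each probe is drawn with probability at least $1/J$, and given the probe, $b$ has mean $m_z$. The first inequality follows from $\omega_z(w^*)\ge h^2$. In a $c$-informative iteration, $|X_z|\le1/k^2+m_zX_z/c$ for every probe. The triangle inequality and $\|\cdot\|_2\le\|\cdot\|_1$ give the second. ∎

**Theorem 1.** *For a reasonable user, a $(\rho,J)$-covering strategy and $T\ge k^4$,*
$$\mathbb E[\mathrm{Reg}^T]\le\rho\left(7h\sqrt d+\frac{\sqrt J}{k^2}+\frac{46J}{c\,h^2\sqrt T}\right)+\frac{2M_c}T .$$

*Proof.* By (2), whatever the user picks,
$$L^t[\Delta^t]=\lambda\operatorname{tr}\big(\Sigma^{-1}(\Sigma-h^2I)\big)\le\lambda d=1/\sqrt T .$$
By (1), $\|\Delta^t\|\le2(1+h^2)+\lambda\sqrt d/h^2\le5$. Exact projection does not increase the distance to $L^*$, and $\mathcal K$ has diameter at most $8$. Including the projection error, we get
$$\|L^{t+1}-L^*\|^2\le\|L^t-L^*\|^2+2\eta\big(L^t[\Delta^t]-\Delta^t(w^*)\big)+25\eta^2+17T^{-2}.$$
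Summing over $t$ and dividing by $2\eta$,
$$\sum_t\Delta^t(w^*)\le(32+1+12.5)\sqrt T+8.5/\sqrt T\le46\sqrt T .$$
Both $U_t$ and $D_t$ are nonnegative, so Lemma 1 yields
$$\frac1T\sum_t\mathbb E[U_t]\le46d,\qquad\frac1T\sum_t\mathbb E[D_t]\le\frac{46J}{h^2\sqrt T}.\tag{4}$$

Now apply the covering property to an optimal product. By Cauchy–Schwarz and (3),
$$r_t\le\rho h\sqrt{w^{*\top}\Gamma^{-1}w^*}\le\rho\Big(h\sqrt{U_t}+\big(\textstyle\sum_{z\in Z}X_z^2\big)^{1/2}\Big).$$
In $c$-informative iterations, Lemma 1 bounds the last term. In the others, $r_t\le2$. Averaging, and using (4) together with Jensen's inequality for $\sqrt{U_t}$, proves the claim. ∎

## Query selection strategy

A general subset of $\mathbb R^d$ cannot be covered by a few small balls. The next lemma shows that, apart from undecided pairs, a single linear score controls all distances. Covering the products thus reduces to covering an interval. Define
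$$f(z)=\frac12\left(L[\langle w,z\rangle]+\frac{\operatorname{tr}(S^{-1}A(z))}{d+1}\right),$$
which is linear in $z$.

**Lemma 2.** *Let $L\in\mathcal K$. Then $|f(y)|\le1$ whenever $\|y\|\le1$. Moreover, if $\|z\|\le2$ and $A(z)$ is positive or negative semidefinite, then*
$$z^\top\Sigma z\le8\max\{h^2,\ (d+1)f(z)^2\}.$$

*Proof.* For $\|y\|\le1$, the identity
$$2(1\pm\langle w,y\rangle)=\|w\pm y\|^2+(1-\|w\|^2)+(1-\|y\|^2)$$
shows that $L[(1\pm\langle w,y\rangle)F^2]\ge0$ for every affine $F$. Hence $|L[\langle w,y\rangle]|\le1$ and $-S\preceq A(y)\preceq S$. This gives the first claim.

For the second, replace $z$ by $-z$ if needed, so that $A=A(z)\succeq0$. Put
$$\mu=L[\langle w,z\rangle],\qquad\tau=\operatorname{tr}(S^{-1}A),\qquad V=z^\top\Sigma z .$$
The matrix $S^{-1/2}AS^{-1/2}$ is positive semidefinite with trace $\tau$, so $A\preceq\tau S$. With $e=(1,0)$ and $\tilde z=(0,z)$ in $\mathbb R^{d+1}$,
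$$e^\top Ae=(1+h^2)\mu,\qquad e^\top A\tilde z=L[\langle w,z\rangle^2]=V-h^2\|z\|^2,\qquad\tilde z^\top A\tilde z\le\tau V .$$
In particular $\mu\ge0$ and $\tau\ge 0$.

Suppose $V>8h^2$. Then $e^\top A\tilde z\ge V/2$, and Cauchy–Schwarz for the form $A$ gives $V^2/4\le2\mu\tau V$. Hence $V\le8\mu\tau$. By the inequality of arithmetic and geometric means, $\mu\tau\le(d+1)f(z)^2$. ∎

Cut $[-1,1]$ into $k-2$ closed intervals of length $h$, and cut each of these into $\lceil\sqrt{d+1}\rceil$ equal closed intervals. The products whose scores fall in one of the long intervals form a *level*. Those in one of the short intervals form a *sublevel*. The strategy starts with $Z=\emptyset$ and proceeds as follows.

1. Compute $\Gamma$ from (3) and factor it as $\Gamma=\sum_{i=1}^da_ia_i^\top$.
2. In each nonempty sublevel, use the solver to maximize and to minimize each $\langle a_i,\cdot\rangle$. Call the resulting products *candidates*.
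3. If two candidates have a difference $z$ with
$$\|z\|_\Gamma^2>8\max\{h^2,(d+1)f(z)^2\},\tag{5}$$
add that pair to $Z$ and return to step 1. Otherwise output $Z$ and a list $\mathcal R$ with one candidate from each nonempty level.

Symmetric Gaussian elimination gives the $a_i$ up to positive factors, as well as the directions needed for $\Theta$. These steps can therefore be done exactly in rational arithmetic.

**Lemma 3.** *All probes returned by this strategy are undecided, and the strategy is $(8\sqrt d,\ 2d\ln k)$-covering.*

*Proof.* Since $\Gamma\preceq\Sigma$, Lemma 2 shows that every pair satisfying (5) is undecided.

Each insertion multiplies $\det\Gamma^{-1}$ by $1+\|z\|_\Gamma^2/h^2>9$. After $j$ insertions we thus have $\det(\Sigma\Gamma^{-1})\ge9^j$. Since $\Sigma\preceq2I$, we also have
$$\operatorname{tr}(\Sigma\Gamma^{-1})\le d+8j/h^2\le d+2k^2j .$$
The eigenvalues of $\Sigma\Gamma^{-1}$ are positive, so $x=j/d$ satisfies $9^x\le1+2k^2x$. If $x\ge1$, the right side is at most $3k^2x\le k^23^x$, and so $3^x\le k^2$. In either case $j\le2d\ln k$.

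At termination, take any $y\in Y^t$ and a candidate $y^\circ$ from its sublevel. Let $y_i^+$ and $y_i^-$ be the maximizer and minimizer of $\langle a_i,\cdot\rangle$ in that sublevel. Their scores differ by at most $h/\sqrt{d+1}$ and they fail (5). Therefore
$$|\langle a_i,y-y^\circ\rangle|\le\langle a_i,y_i^+-y_i^-\rangle\le\|y_i^+-y_i^-\|_\Gamma\le\sqrt8\,h ,$$
and so $\|y-y^\circ\|_\Gamma\le\sqrt{8d}\,h$.

Let $y'\in\mathcal R$ represent the level containing this sublevel. The pair $(y^\circ,y')$ also fails (5), so $\|y^\circ-y'\|_\Gamma\le\sqrt{8(d+1)}\,h$. The two distances sum to at most $8\sqrt d\,h$. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, for every reasonable user, every $k\ge4$, every $T$ and every $c\in(0,1]$, the Moment Perceptron with this strategy satisfies*
$$\mathbb E[\mathrm{Reg}^T]\le C\,\frac dk+C\,\frac{d^{3/2}k^2\ln k}{c\sqrt T}+\frac{2M_c}T .$$
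*Each iteration takes $O(d^{5/2}k\ln k)$ solver calls and polynomial additional time.*

*Proof.* For $T\ge k^4$, insert Lemma 3 into Theorem 1 and use $2/k\le h\le4/k$. This gives the bound with $C=230$. For $T<k^4$, the second term exceeds $2$. The strategy makes $O(d\ln k)$ passes, each with $2d$ calls for each of $O(k\sqrt d)$ sublevels. ∎

The first term does not involve the noise. With stationary contexts, Definition 1 alone is enough to reach it.

**Corollary 1.** *Suppose $\mathcal Y$ is finite, the contexts are i.i.d., and the user is reasonable, with a choice rule depending only on the context and the set shown. Then $\limsup_{T\to\infty}\mathbb E[\mathrm{Reg}^T]\le Cd/k$.*

*Proof.* Let $c(x)$ be the smallest positive difference between two choice probabilities within a set in context $x$, or $1$ if there is none. Finiteness gives $c(x)>0$, and $M_c/T\le\Pr[c(x)<c]$. Let $T\to\infty$ and then $c\to0$. ∎

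The algorithm can also learn from pairwise choices only. With probability $p$, show just the probe pair and update. Otherwise show $\mathcal R$ and do not update. Replace $T$ by $pT$ in $\eta$ and $\lambda$. The telescoping sum over the updates then has expectation at most $46\sqrt{pT}$, while each iteration contributes $p$ times the gain in Lemma 1. So Theorem 2 holds with $\sqrt{pT}$ in place of $\sqrt T$ and an extra term $2p$, and Definitions 1 and 2 are needed only for pairs.

## Computational lower bound

Let $2n^4\le q\le n^{O(1)}$, and let $\chi$ be a distribution on the integers in $[-n,n]$. In the *Learning with Errors* problem $\mathrm{LWE}_n$, a secret $s\sim\chi^n$ is drawn once. The task is to distinguish independent samples
$$(a,b),\qquad a\text{ uniform in }\mathbb Z_q^n,\quad b=\langle a,s\rangle+e\bmod q,\quad e\sim\chi,$$
from uniform samples. The *LWE assumption* says that, for some such $q$ and $\chi$, no polynomial-time algorithm has inverse-polynomial advantage. With $\chi$ a truncated discrete Gaussian, this is the assumption of Regev (2009) in the short-secret form of Applebaum et al. (2009).

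**Theorem 3.** *Let $n$ be sufficiently large, $d\ge4n^2$, $k\ge2$ and $dk\le2^n$. There are a catalogue of at most $d+n^8k$ products, an efficiently computable feature map into the unit ball of $\mathbb R^d$, a distribution of i.i.d. contexts, and a family of reasonable users with the following properties.*

1. *Whenever $y,y'\in Q$ and $y$ is strictly better than $y'$, their choice probabilities differ by at least $1/(2|Q|^3)$.*
2. *Suppose an algorithm shows sets of size at most $k$ and, against every user in the family, achieves*
$$\mathbb E[\mathrm{Reg}^T]\le n^{-38}\min\{1,d/k\}.$$
*Then one run of it, with $\mathrm{poly}(d,k,T)$ additional time, solves $\mathrm{LWE}_n$ with advantage at least $n^{-8}$.*

In most contexts our users rank the products in a fixed default order. In rare contexts, determined by the secret, they prefer a hidden product. The noise in the ordinary contexts cancels the evidence from the rare ones. The proof has four parts.

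**The contexts.** Put $B=2n^5$ and $R=2n^7$. A context $x=(x_0,\dots,x_n)$ is uniform on $\{-R,\dots,R\}\times\{0,\dots,B-1\}^n$. Let
$$\xi(x)=x_0+\sum_{i=1}^ns_ix_i .$$
The sum has absolute value at most $R$. Hence $|\xi(x)|\le2R$, and $\xi(x)=0$ with probability exactly $\delta=1/(2R+1)$.

**Lemma 4.** *There is an efficient procedure that turns input samples into i.i.d. pairs $(x,\ell)$, with $x$ a uniform context and $\ell\in\{0,1\}$, as follows.*

- *For LWE samples with a fixed secret $s$, the function $\pi(x)=\Pr[\ell=1\mid x]$ equals $1$ when $\xi(x)=0$, and is at most $1/4$ otherwise.*
- *For uniform samples, $\ell$ is independent of $x$ and has a known mean $\pi_0\le1/4$.*

*Except with probability $e^{-\Omega(n)}$, producing $T$ pairs takes at most $6(T+n)$ samples.*

*Proof.* Fix ten primes in $[n^4,2n^4]$. For each output pair, draw one of these primes $p$, a multiplier $\gamma\in\{1,\dots,p-1\}$, and $x_0\in\{-R,\dots,R\}$, all uniformly. Keeping them fixed, repeat the following until it accepts.

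Take a fresh sample $(a,b)$, with entries in $\{0,\dots,q-1\}$. For $i=1,\dots,n$, set $a_i'=\lfloor(pa_i+u_i)/q\rfloor$, with $u_i$ uniform in $\{0,\dots,p-1\}$. Choose $x_i$ uniformly among the integers in $[0,p\lceil B/p\rceil)$ satisfying $\gamma x_i\equiv a_i'\pmod p$. Accept if $x_1,\dots,x_n$ are all below $B$.

The $a_i'$ are independent and uniform modulo $p$, and $|a_i'/p-a_i/q|\le1/p$. So the accepted $x$ is a uniform context, independent of $(p,\gamma)$. Each attempt is accepted with probability at least $(1+p/B)^{-n}\ge1/e$, and a Chernoff bound gives the sample count.

Using the accepted sample, set $\ell=1$ if
$$\frac{b+\lfloor q\gamma x_0/p\rfloor}{q}$$
is within $1/32$ of an integer, and $\ell=0$ otherwise. For uniform samples, this happens with probability $\pi_0=(2\lfloor q/32\rfloor+1)/q\le1/4$, whatever $x$ is.

For LWE samples, the displayed number equals $\gamma\xi(x)/p$ modulo $1$, up to an error of at most $n^2/p+(n+1)/q\le1/32$. Thus $\xi(x)=0$ forces $\ell=1$. If $\xi(x)\ne0$, at most one of the ten primes divides it, because $|\xi(x)|<n^8$. For any other prime, $\gamma\xi(x)$ is a uniform nonzero residue. Then $\gamma\xi(x)/p$ is within $1/16$ of an integer with probability at most $1/8$. Hence $\pi(x)\le1/10+1/8<1/4$. ∎

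**The catalogue.** Let $r$ be the largest power of two with $4n^2r\le d$. Let $m=2^\nu$ be the smallest power of two with $m\ge\max\{4,4k/(\delta r)\}$. The products are the $N=rm$ pairs $(i,j)\in[r]\times[m]$, where $i$ is the *block*. The *default order* is lexicographic, with earlier products preferred. For large $n$,
$$4k/\delta\le N\le d+n^8k,\qquad\nu\le2n,\qquad m\le64n^2\delta^{-1}\max\{1,k/d\}.\tag{6}$$

A user is specified by the secret $s$ and a hidden product $y^\dagger=(i^\dagger,j^\dagger)$. Enumerate $\{\pm1\}^\nu$ as $\sigma_1,\dots,\sigma_m$, and define
$$G(i,j)=-\mathbf 1[i>i^\dagger]-\mathbf 1[i=i^\dagger]\frac j{m+1}-\frac{(i-1)m+j}N,\qquad H(i,j)=\mathbf 1[i=i^\dagger]\frac{\langle\sigma_j,\sigma_{j^\dagger}\rangle}\nu .$$
With $g=1/(16n^{18})$, the utility is
$$u^*(x,y)=\frac g{n^2}\left(\xi(x)^2\,G(y)+\frac{H(y)}{4m}\right).\tag{7}$$

To write (7) as a linear utility, place the blocks at the leaves of a complete binary tree. Then $\mathbf 1[i>i^\dagger]$ counts the internal nodes that have $i^\dagger$ in their left subtree and $i$ in their right subtree. Use one coordinate per internal node for the first term of $G$, one per block for the second, and one for the third. This gives $G(y)=\langle\zeta,\psi(y)\rangle$ in dimension $2r$, where only $\zeta$ depends on $y^\dagger$. Both vectors have squared norm at most $\log_2r+2$.

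Let $\hat s=(1,s)/n^2$ and $\hat x=x/(2R)$. Both lie in the unit ball, and $\langle\hat s,\hat x\rangle^2=g\,\xi(x)^2$. With $e_1,\dots,e_r$ the standard basis of $\mathbb R^r$, set
$$w^*=\frac1n\Big(\hat s\otimes\hat s\otimes\zeta,\ \ e_{i^\dagger}\otimes\sigma_{j^\dagger}\Big),\qquad\varphi(x,(i,j))=\frac1n\Big(\hat x\otimes\hat x\otimes\psi(i,j),\ \ \frac g{4m\nu}\,e_i\otimes\sigma_j\Big).$$
These vectors have norm at most $1$, and their inner product is (7). Their dimension is $2r(n+1)^2+r\nu\le d$, and we pad with zeros. The feature map depends on neither $s$ nor $y^\dagger$.

*If $\xi(x)\ne0$, the utility strictly decreases along the default order.* Consider two consecutive products. If neither is in block $i^\dagger$, then $H$ vanishes on both and $G$ decreases. Otherwise $G$ decreases by more than $1/(m+1)$, while $H/(4m)$ changes by at most $1/(2m)$. Since $\xi(x)^2\ge1$, the claim follows.

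*If $\xi(x)=0$, the utility is a positive multiple of $H$.* We have $H(y^\dagger)=1$, and $H\le1-2/\nu$ elsewhere. So every set that omits $y^\dagger$ has regret at least
$$\varepsilon_0=\frac g{2n^2m\nu}.$$

**The users.** Let $Q$ have size $\kappa$. For $y\in Q$ put $V_H(y)=\sum_{y'\in Q}\operatorname{sgn}(H(y)-H(y'))$, and define $V_0$ in the same way from the default order. Each of these functions sums to zero over $Q$ and has absolute value below $\kappa$. Each is equal on tied products, and is larger by at least $2$ on a strictly preferred product. For $\ell\in[0,1]$, the formula
$$P^\ell(y\mid Q)=\frac1\kappa+(1-\ell)\frac{V_0(y)}{2\kappa^2}+(\ell-\pi_0)\frac{V_H(y)}{2\kappa^3}\tag{8}$$
therefore defines a probability distribution on $Q$. In context $x$, the user $(s,y^\dagger)$ chooses according to $P^{\pi(x)}$.

If $\xi(x)=0$, then $\pi(x)=1$. The probabilities are ordered exactly like $H$, and strict differences are at least $3/(4\kappa^3)$. If $\xi(x)\ne0$, then $\pi(x)$ and $\pi_0$ both lie in $[0,1/4]$. The probability of an earlier product then exceeds that of a later one by at least
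$$\frac3{4\kappa^2}-\frac14\cdot\frac{2\kappa}{2\kappa^3}=\frac1{2\kappa^2}.$$
So the user is reasonable, and property 1 holds.

**The reduction.** The distinguisher draws $y^\dagger$ uniformly and generates pairs $(x^t,\ell^t)$ by Lemma 4. It gives $x^t$ to the algorithm and answers the query $Q^t$ with a sample from $P^{\ell^t}(\cdot\mid Q^t)$. At the end it draws $t$ uniformly from $[T]$ and accepts if $y^\dagger\in Q^t$. None of this requires $s$.

The algorithm never sees $\ell^t$, and (8) is affine in $\ell$. On uniform samples, each answer therefore has conditional law $P^{\pi_0}$, which does not involve $y^\dagger$. The whole transcript is independent of $y^\dagger$, so
$$\Pr[\text{accept}]\le k/N\le\delta/4 .$$

On LWE samples, each answer has conditional law $P^{\pi(x^t)}$. The algorithm thus faces exactly the user $(s,y^\dagger)$, and $r_t\ge\varepsilon_0\big(\mathbf 1[\xi(x^t)=0]-\mathbf 1[y^\dagger\in Q^t]\big)$. Averaging gives
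$$\mathbb E[\mathrm{Reg}^T]\ge\varepsilon_0\big(\delta-\Pr[\text{accept}]\big).$$
By (6), for large $n$,
$$\frac{\varepsilon_0\delta}2\ge\frac{g\,\delta^2}{512\,n^5}\min\{1,d/k\}\ge n^{-38}\min\{1,d/k\}.$$
The assumed regret bound therefore forces $\Pr[\text{accept}]\ge\delta/2$. After capping the number of samples as in Lemma 4, the advantage is at least $\delta/4-e^{-\Omega(n)}\ge n^{-8}$. This proves Theorem 3. ∎

**Corollary 2.** *Assume LWE. Fix $\theta\in(0,1]$ and efficiently computable, polynomially bounded functions $k(d)\ge2$ and $T(d)$. No algorithm running in time $\mathrm{poly}(d,k,T,|\mathcal Y|)$ guarantees*
$$\mathbb E[\mathrm{Reg}^T]\le d^{-\theta}\min\{1,d/k\}$$
*for all large $d$ and all reasonable users. This holds even with i.i.d. contexts and with every iteration $1/(2k^3)$-informative. If LWE is hard for time $2^{n^\epsilon}$, for some $\epsilon\in(0,1]$, then $d^{-\theta}$ can be replaced by $(\log_2d)^{-76/\epsilon}$.*

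*Proof.* Apply Theorem 3 with $d=n^{\lceil38/\theta\rceil}$ for the first claim, and with $d=2^{\lceil n^{\epsilon/2}\rceil}$ for the second. ∎

The barrier is purely computational. On these instances, an unbounded learner can show uniformly random pairs for $T_0$ iterations and then choose the weight vector that agrees with the most answers. By the standard VC bound, its expected excess classification error is $O(\sqrt{d/T_0})$. Strictly ordered pairs have a probability gap of at least $1/16$, so its top product is suboptimal with probability $O(N^2\sqrt{d/T_0})$. Taking $T_0=\lceil T^{2/3}\rceil$ gives average regret $O(N^2\sqrt d\,T^{-1/3})$ with $k=2$.

**Choosing $k$.** Consider reasonable users whose iterations are all $c$-informative for an inverse-polynomial $c$. By Theorem 2, sets of size $O(d/\varepsilon)$ give regret $\varepsilon$ in polynomial time. By Corollary 2, when $\varepsilon\le d^{-\theta}$, sets of size $d^{1-\theta}/\varepsilon$ do not.

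The lower bound also covers the Choice Perceptron. Under LWE, for fixed $k$, no efficient query strategy can turn its conditional bound into a guarantee of the form $\mathrm{poly}(d,|\mathcal Y|,1/c)/\sqrt T$.

## Conclusion

For reasonable users, the best average regret attainable in polynomial time is $\min\{1,d/k\}$, up to subpolynomial factors under LWE and polylogarithmic factors under subexponential LWE. The upper bound is unconditional, and the algorithm needs only a linear solver and no model of the noise. Larger query sets make the learning problem computationally easier, even when pairs already carry all the necessary information.

Several questions remain. We have not optimized the constants or the time to reach $O(d/k)$, and we have not tested the algorithm empirically. The lower bound uses varying contexts and users whose choices from large sets are close to uniform. It would be useful to know whether the factor $d$ can be removed for users who pick the best product of any set with high probability.
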